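\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\lf}{\mathsf f}
\newcommand{\lee}{\mathsf e}
\newcommand{\lk}{\mathsf k}
\newcommand{\lh}{\mathsf h}
\newcommand{\lj}{\mathsf j}

\title{Self-Similar Trees with Overlaps and the Sofic Shifts Conjugate to Renewal Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A finite list of words, not necessarily prefix-free, generates a self-similar tree and a two-sided shift called a renewal system. We determine which shifts are topologically conjugate to a renewal system. Such a shift must be irreducible and sofic. A mixing sofic shift is conjugate to a renewal system if and only if it is a factor of an irreducible shift of finite type in which the preimage of each periodic orbit of least period $p$ has at most $p$ irreducible components. In the non-mixing case, the corresponding count is made within one cyclic class. We show that this condition is decidable, that it always holds for irreducible shifts of finite type, and that for shifts of almost finite type it can be read from the Fischer cover. We also show that every irreducible sofic shift is flow equivalent to a renewal system.
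\end{abstract}

\maketitle

\section{Opening}

Porter \cite{Por} studies the fractal obtained from a finite tree by repeatedly attaching copies of the tree at its terminal nodes. He realizes this fractal as a path set in the sense of Abram and Lagarias \cite{AL}, passes to the associated sofic shift, and gives conditions on a labeled graph under which its path set comes from a tree. Entropy, the measure of maximal entropy, and the growth rate of the Kolmogorov complexity of a point are all preserved by topological conjugacy. This suggests asking which shifts come from a finite tree up to conjugacy.

We answer this question when copies may be attached at any prescribed set $L$ of nodes other than the root. The fractal is then the attractor $F=\bigcup_{w\in L}wF$, whose pieces may overlap. The associated two-sided shift $X(L)$ consists of all bi-infinite concatenations of words from $L$ and is called a \emph{renewal system}. Every renewal system is an irreducible sofic shift, but Williams \cite{Wil} showed that the converse fails even up to conjugacy. We prove that the only obstruction is a count of components above periodic orbits.

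Let $X$ be an irreducible sofic shift of period $P$, with shift map $\sigma$; if $X$ is mixing, then $P=1$. The vertices of any irreducible labeled graph $G$ presenting $X$ have phases in $\mathbb Z/P$ (see Section~\ref{sec-background}). For a periodic orbit $O\subseteq X$ of $\sigma^P$, let $Z_O$ be the set of bi-infinite paths in $G$ that have phase $0$ at time $0$ and whose label lies in $O$. This is a shift of finite type under $\sigma^P$. We call $G$ \emph{thin} if, for every such $O$,
\[
\#\{\text{irreducible components of }Z_O\}\le |O|.
\]

\begin{thm}\label{thm-main}
An irreducible sofic shift is topologically conjugate to a renewal system if and only if it has a thin irreducible presentation. Whether this holds is decidable from any irreducible presentation of the shift.
\end{thm}

The theorem has the following consequences.
\begin{enumerate}
\item A shift of almost finite type is conjugate to a renewal system if and only if its Fischer cover is thin.
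\item Every irreducible sofic shift is flow equivalent to a renewal system.
\item Every irreducible shift of finite type is conjugate to a renewal system. This special case is a question of Adler; see \cite{GLS}.
\end{enumerate}

Overlaps are essential here. By \cite[Theorem 5.2]{Por} and Descartes' rule of signs, the growth rate of the shift generated by a prefix-free list has no other positive algebraic conjugate. This already excludes shifts of finite type with growth rate $(3+\sqrt5)/2$. We do not characterize the shifts that arise from prefix-free lists.

Section~\ref{sec-background} fixes notation, and Section~\ref{sec-picture} reviews earlier work. In Section~\ref{sec-periodic} we prove that thinness is necessary and use it to put $X$ in a standard form. In Section~\ref{sec-recoding} we recode any shift in that form as a renewal system. Decidability and the three consequences are proved in Section~\ref{sec-consequences}.

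\section{Background}\label{sec-background}

We follow \cite{LM}. All shifts are two-sided. \emph{Position} or \emph{time} $t$ of a sequence $x$ lies between $x_{t-1}$ and $x_t$. A \emph{presentation} of $X$ is a finite labeled directed graph whose bi-infinite paths have exactly the points of $X$ as labels. A path with label $x$ is a \emph{lift} of $x$. The \emph{irreducible components} of a graph, and of its edge shift, are given by its strongly connected components that contain a cycle.

The \emph{follower set} of a word $u$ of $X$ is the set of words $w$ such that $uw$ is a word of $X$. Predecessor sets are defined symmetrically. A sofic shift has finitely many of each. An irreducible sofic shift has a unique minimal right-resolving presentation, its \emph{Fischer cover}. A word $s$ of $X$ is \emph{synchronizing} if all paths labeled $s$ in the Fischer cover end at the same vertex. Such words exist, and every word of $X$ containing one is synchronizing. If $s$ is synchronizing and $us$ and $sw$ are words of $X$, then so is $usw$.

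The \emph{period} $P$ of $X$ is the greatest common divisor of the cycle lengths in its Fischer cover. Fix a synchronizing word $s$, and let $d$ be the greatest common divisor of the distances between occurrences of $s$ in points of $X$. In any irreducible presentation, assign to a vertex $g$ the length modulo $d$ of a path that ends at $g$ and whose label begins with $s$. This is well defined, since two such paths have a common continuation whose label ends with $s$. Thus $d$ divides all cycle lengths. In the Fischer cover two occurrences of $s$ end at the same vertex, so $d=P$.

Every irreducible presentation therefore has a \emph{phase} function from its vertices to $\mathbb Z/P$ that increases by $1$ along each edge. It is unique up to an additive constant, and changing the constant does not affect thinness.

For an irreducible presentation $G$ and $r\ge1$, define a graph $G^{(r)}$ as follows. Its vertices are the pairs $(u,g)$ such that $u$ labels a path of length $2r$ with middle vertex $g$. Its edges are the pairs $(u,e)$ such that $u$ labels a path of length $2r+1$ with middle edge $e$, and this edge is labeled $u$. Then $G^{(r)}$ is an irreducible presentation of the $(2r+1)$-block recoding of $X$.

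We use three results from the literature.
\begin{itemize}
\item \emph{The marker lemma} (\cite{Kri}, \cite[Lemma 10.1.8]{LM}). For every shift $X$ and $N\ge1$ there is a clopen set $K\subseteq X$ with the following properties. The sets $\sigma^iK$, $0\le i<N$, are disjoint. If $\sigma^ix\notin K$ for all $|i|<N$, then $x_{[-N,N]}$ has a period less than $N$.
\item \emph{Entropy drop} (\cite[Corollary 4.4.9]{LM}). A proper subshift of an irreducible sofic shift has strictly smaller entropy.
\item \emph{Limitedness of desert automata} (\cite{Bal,Kir}). Given a nondeterministic finite automaton with some distinguished transitions, one can decide whether there is an $n$ such that every accepted word has an accepting path in which any $n$ consecutive transitions include a distinguished one.
\end{itemize}

\section{The bigger picture}\label{sec-picture}

Much of the work on renewal systems was prompted by Adler's question. Goldberger, Lind, and Smorodinsky \cite{GLS} proved that every entropy of a shift of finite type is the entropy of a renewal system, and Hong and Shin \cite{HS} studied entropies together with periods. Johansen \cite{Joh1,Joh2} asked the corresponding question for flow equivalence and investigated the flow invariants of renewal systems of finite type. For sofic shifts, Restivo \cite{Res} studied when a given shift is \emph{equal} to a renewal system, and Williams \cite{Wil} showed that there are obstructions to conjugacy. Her note is the closest predecessor of Theorem~\ref{thm-main}. We know of no earlier necessary and sufficient condition for conjugacy.

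Necessity in Theorem~\ref{thm-main} is elementary. For sufficiency we borrow two ideas from Krieger's embedding theorem \cite{Kri}: markers, and the use of an entropy gap to store a small family of words inside a larger one. For decidability we use the universal automaton of a regular language \cite{LS} and the theorem of Bala and Kirsten quoted above.

The plan is to cut the points of $X$ into words of bounded length. Concatenating these words freely creates illegal junctions. We store a description of each junction in a legal word of the same length, and then recode $X$ so that this word is displayed as the junction it describes.

The main difficulty occurs only for strictly sofic shifts. The stored word is synchronizing, so it may admit more pasts and futures than the junction it represents, and no bounded window can recognize the extra ones. These must be cut as well, which creates new junctions with the same defect. We stop this regress after three steps by recording information in the distances between junctions. This is the purpose of the hooks and triples in Section~\ref{subsec-strands}.

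\section{Presentations and periodic orbits}\label{sec-periodic}

\subsection{Necessity of the condition}

\begin{thm}\label{thm-nec}
A shift that is conjugate to a renewal system has a thin irreducible presentation.
\end{thm}

\begin{proof}
Let $\psi:X(L)\to X$ be a conjugacy. Present $X(L)$ by one cycle for each word of $L$, with the cycles sharing a single vertex $o$. The composition of this labeling with $\psi$ is a labeling of a higher edge graph, which is thus an irreducible presentation of $X$. Hence the period $P$ of $X$ divides the length of each word of $L$. We give $o$ phase $0$ and compute $Z_O$ in the original graph, as the set of paths of phase $0$ with label in $\psi^{-1}O$.

Each irreducible component of $Z_O$ contains a periodic path that is at $o$ at time $0$. Two such paths with the same label can be spliced at time $0$ in either order, so they lie in the same component. There are only $|O|$ possible labels.
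\end{proof}

\subsection{Selecting vertices above periodic points}

Fix an irreducible presentation $G$ of $X$ with vertex set $V$, and let $N\ge1$. The \emph{window} of $x$ at time $t$ is $x_{[t-N,t+N]}$. We call it \emph{periodic} if it has a period less than $N$.

An \emph{$N$-selector} is a map $c$ from periodic windows to vertices of phase $0$. It is \emph{good} if there is an $n$ such that every $x\in X$ has a lift with the following property: among any $n$ consecutive times with periodic windows, there is one at which the lift is at the vertex that $c$ assigns to the window.

\begin{lem}\label{lem-selector}
A thin irreducible presentation has a good $N$-selector for every $N$.
\end{lem}

\begin{proof}
By the theorem of Fine and Wilf, two sequences with periods less than $N$ are equal if they agree on $2N$ consecutive letters. We may therefore identify periodic windows with such sequences. For each $\sigma$-orbit $\Omega$ of such a sequence, let $G_\Omega$ be the graph on $V\times\Omega$ with an edge $(g,y)\to(g',\sigma y)$ for each edge $g\to g'$ labeled $y_0$.

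In an irreducible component of $G_\Omega$, the sequences paired with vertices of phase $0$ form a single $\sigma^P$-orbit $O$. The components that give $O$ correspond to the components of $Z_O$. By thinness, we can pick in each component a vertex $(g,y)$ with $g$ of phase $0$, using each $y$ at most once. Set $c(y)=g$, and choose the other values of $c$ arbitrarily.

A sufficiently long path in $G_\Omega$ has a long subpath inside one component. In an irreducible graph, a sufficiently long path can be rerouted through any given vertex without changing its ends or its length. So there is an $n_0$ such that each path of length $n_0$ in any $G_\Omega$ can be rerouted through a picked vertex.

Take any lift of $x$. On a maximal interval of times with periodic windows, it gives a path in a single $G_\Omega$. Divide this path into subpaths of length $n_0$, apart from a shorter remainder, and reroute each. The new lift works with $n=3n_0$.
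\end{proof}

\subsection{A standard form}

\begin{lem}\label{lem-standard}
Suppose that $G$ has a good $N$-selector for $N=P|V|^2$. After a higher block recoding, $X$ has an irreducible presentation, again written $G$, with the following properties.
\begin{enumerate}[\upshape(S1)]
\item The letters of $X$ are the edges of a graph $H$. Each vertex of $G$ lies above a vertex of $H$, and an edge labeled $a$ runs from above the start of $a$ to above the end of $a$.
\item There is a vertex $v$ of $H$ such that any word of $X$ ending at $v$ can be followed by any word of $X$ starting at $v$.
\item Certain vertices of $G$, at most one above each vertex of $H$, are called \emph{anchors}. For some $C$, every word of $X$ labels a path in which any $C$ consecutive vertices include an anchor.
\item All anchors and all vertices above $v$ have phase $0$. The lengths of the words of $X$ from $v$ to $v$ have greatest common divisor $P$.
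\end{enumerate}
\end{lem}

\begin{proof}
Take $K$ from the marker lemma. If $\sigma^tx\in K$, call $[t,t+N)$ a marker interval of $x$. These intervals are disjoint. For each word $w$ of length $N$, number the pairs of vertices joined by a path labeled $w$ as $j=0,1,\dots$, and fix one such path for each pair. There are at most $|V|^2$ pairs.

We designate at most one vertex at each time of $x$. In a marker interval $[t,t+N)$, the $j$th path for $x_{[t,t+N)}$ has phase $0$ at exactly one time in $[t+jP,t+(j+1)P)$. We designate its vertex at that time. Outside the marker intervals, we designate the value of the selector whenever the window is periodic.

Take a lift of $x$ provided by goodness, with constant $n$. On each marker interval, replace it by the fixed path with the same ends. An interval of length $n+4N$ contains either a whole marker interval, or $n$ consecutive times that have periodic windows and lie outside all marker intervals. In both cases the new lift meets a designated vertex there.

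Choose $r$ so large that the designation at time $0$ depends only on $x_{[-r,r)}$, and so that some synchronizing word $v$ of length $2r$ labels a path whose middle vertex has phase $0$. Let $H$ have the words of length $2r$ as vertices and those of length $2r+1$ as edges. Replace $G$ by $G^{(r)}$, and call $(u,g)$ an anchor if $u$ designates $g$. This gives (S1)--(S3). Property (S4) follows from the description of phases in Section~\ref{sec-background}, applied with $s=v$.
\end{proof}

\section{Recoding a sofic shift as a renewal system}\label{sec-recoding}

\begin{thm}\label{thm-recode}
A shift with an irreducible presentation satisfying \textup{(S1)--(S4)} is conjugate to a renewal system.
\end{thm}

The proof occupies this section. It uses a large multiple $m$ of $P$, which is fixed in Section~\ref{subsec-encoding}.

\subsection{Loops, heads, and tails}

A nonempty path in $H$ is \emph{plain} if it does not visit $v$ except possibly at its ends. A \emph{loop} is a plain word of $X$ from $v$ to $v$. By (S2), loops can be concatenated freely, and by irreducibility their concatenations are dense in $X$. If there are finitely many loops, then $X$ is already a renewal system. We assume that there are infinitely many.

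A plain word is \emph{exact} if it labels a path in $G$ each of whose ends is an anchor or lies above $v$. Since at most one anchor lies above each vertex of $H$, a plain concatenation of exact words is exact.

Let $Q$ be the set of vertices $q\ne v$ of $H$ that lie below an anchor. For $q\in Q$, use irreducibility to fix exact words $\inn_q$ from $v$ to $q$ and $\out_q$ from $q$ to $v$. Let $\inn_v$ and $\out_v$ be empty. A plain word $u$ from $q$ to $q'$ is
\begin{itemize}
\item a \emph{head} if $q,q'\in Q$ and $\inn_qu$ is exact;
\item a \emph{tail} if $q,q'\in Q$ and $u\,\out_{q'}$ is exact;
\item \emph{admissible} if $q,q'\in Q\cup\{v\}$ and $\inn_qu\,\out_{q'}$ is a loop.
\end{itemize}
Exact words, heads, and tails are words of $X$, and by (S4) their lengths are divisible by $P$. A plain concatenation of an optional head, some exact words, and an optional tail is admissible. The next lemma is a converse.

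\begin{lem}\label{lem-factor}
Let $m\ge C$, and let $I,J\subseteq[m,3m)$ be intervals of $C$ integers. Every admissible word $u$ with $|u|\ge8m$ can be written as $\beta w_1\cdots w_k\gamma$ with $k\ge1$, where the $w_i$ are exact and have lengths in $[2m,5m]$. Here $\beta$ is empty if $u$ starts at $v$, and is otherwise a head with length in $I$. Likewise $\gamma$ is empty if $u$ ends at $v$, and is otherwise a tail with length in $J$.

Every loop longer than $5m$ is a product of exact words with lengths in $[2m,5m]$.
\end{lem}

\begin{proof}
Lift $\inn_qu\,\out_{q'}$ as in (S3), and remove $\beta$ and $\gamma$ by cutting at anchors. At least $2m$ letters remain. While more than $5m$ remain, remove a word with length in $[2m,2m+C)$ by cutting at an anchor. The same procedure applies to a loop.
\end{proof}

\subsection{Words with illegal junctions}\label{subsec-strands}

We now consider arbitrary words in the edges of $H$. A \emph{break} is a position at which one letter ends and the next starts at different vertices. We write $u|u'$ for a concatenation with a break at the junction.

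Assume that $m\ge(2C+2)C$. Inside $[m,2m)$ choose pairwise disjoint intervals
\[
I_1,\qquad J_1,\qquad I_2(\ell)\quad(\ell\in I_1),\qquad J_2(\ell)\quad(\ell\in J_1),
\]
each of $C$ integers. Put $I_2=\bigcup_\ell I_2(\ell)$, $J_2=\bigcup_\ell J_2(\ell)$, and $I_3=J_3=[2m,2m+C)$.

\begin{dfn}
A \emph{block} is a word of one of the following kinds, together with the indicated decomposition.
\begin{enumerate}[(i)]
\item An \emph{exact block} is an exact word of length at most $5m$ that is a loop or has length at least $2m$.
\item A \emph{right hook} is a word $\beta_1$ or $\beta_1|\beta_2$, where the $\beta_i$ are heads, $|\beta_1|\in I_1$, and $|\beta_2|\in I_2(|\beta_1|)$.
\item A \emph{right triple} is a word $\gamma\beta_1|\beta_2|\beta_3$, where $\beta_1|\beta_2$ is a right hook and $\beta_3$ is a head with length in $I_3$. The word $\gamma$ is empty, or is a tail with length in $J_3$ that ends where $\beta_1$ starts.
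\item \emph{Left hooks} $\gamma_1$, $\gamma_2|\gamma_1$ and \emph{left triples} $\gamma_3|\gamma_2|\gamma_1\beta$ are the mirror images of these, with heads and tails exchanged and with $I$ and $J$ exchanged.
\end{enumerate}
The \emph{parts} of a block are the displayed heads and tails, or the block itself if it is exact.

A \emph{parsing} of a word is a factorization into blocks that obeys two rules. A right hook starts at a break or at the start of the word, and does not directly follow a right hook. A left hook ends at a break or at the end of the word, and does not directly precede a left hook.

A \emph{strand} is a nonempty word with a parsing in which only the first letter may start at $v$ and only the last may end at $v$. A \emph{cut} of a parsed strand is an end of a block that is not at $v$, is not the start of a right hook, and is not the end of a left hook.
\end{dfn}

Blocks have length at most $10m$. Every loop is a strand by Lemma~\ref{lem-factor}. Conversely, a strand from $v$ to $v$ without breaks consists of exact blocks and so is a loop.

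\begin{lem}\label{lem-cuts}
\begin{enumerate}[\upshape(a)]
\item Every closed interval of length $40m$ in the interior of a parsed strand contains a cut.
\item Every parsed strand that is not a loop has a cut.
\item Suppose that parsed strands $AB$ and $A'B'$ are divided at cuts. Then $A$, $B'$, and $AB'$ are parsed strands whenever they are nonempty. They retain their cuts, including the one at the point of division.
\end{enumerate}
\end{lem}

\begin{proof}
The end of a right hook is always a cut. The end of a block that is not a hook is a cut unless it is at $v$ or a right hook follows. Two left hooks are never consecutive. Hence one of any three consecutive interior blocks ends at a cut, which gives (a).

For (b), the start of the strand is a cut unless the first block is a right hook or starts at $v$. In these two cases the first or second block ends at a cut. For (c), the parsing rules impose nothing at a junction whose left block is not a left hook and whose right block is not a right hook.
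\end{proof}

The breaks divide a strand into plain words, its \emph{segments}. In a strand that is not a loop, every part has length at least $m$. A segment of such a strand with length less than $2m$ is called a \emph{brick}. A brick is a single part, and its length determines whether it plays the role of $\beta_1$, $\beta_2$, $\gamma_1$, or $\gamma_2$ in every parsing.

The \emph{signature} of a break records the two vertices of $H$ at the break. It also records, on each side, the lengths of the consecutive bricks next to the break, up to three of them. It depends only on the strand within distance $7m$ of the break. The number of signatures is bounded independently of $m$.

We give each end of a segment a \emph{label}. At a break, the label is the signature. At an end of the strand, the label is $v$ if that end is at $v$, and is \emph{loose} otherwise.

\begin{lem}\label{lem-glue}
Let $A|B$ and $A'|B'$ be parsed strands whose displayed breaks have the same signature. Then $A|B'$ is a strand, and its segments keep their labels. It has a parsing that retains all cuts at distance greater than $10m$ from the break.
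\end{lem}

\begin{proof}
The claim about labels follows from the definition of a signature. We construct a parsing by changing at most one block.

First suppose that the break lies between blocks in both parsings. If $A$ ends with a right hook, then its last segment is a brick with length in $I_1\cup I_2$. The same is true of $A'$, so $A'$ also ends with a right hook. Thus $B'$ does not begin with one. Left hooks are handled symmetrically, so the two factorizations combine to a parsing.

Otherwise, by symmetry, we may assume that in one parsing the break lies inside a right hook or a right triple. One of the following cases holds, and each depends only on the signature.

\emph{Case 1: the preceding segment is a brick with length in $I_1\cup I_2$.} This brick is a part $\beta_j$, with the same $j\le 2$ in both parsings. Let $D$ and $D'$ be the blocks containing it. Form $D''$ from the portion of $D$ before the break and the portion of $D'$ after it.

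If $D'$ is a triple, then so is $D''$, and the rules hold. Suppose that $D'$ is a hook. Then its $\beta_1$ is a brick, and it is not preceded by a brick with length in $I_1\cup I_2$, since such a brick would end a right hook. The signature transfers both facts to $D$. Hence $D$ starts with $\beta_1$, at a break or at the start of the strand, and does not follow a right hook. So $D''$ is a right hook that obeys the rules.

\emph{Case 2: Case 1 fails, and the following segment is a brick with length in some $I_2(\ell)$.} In both parsings the break separates a part $\beta_1$ of length $\ell$ from a part $\beta_2$. Since $\beta_1$ is not a brick, both blocks are triples. The left portion of one and the right portion of the other form a triple.
\end{proof}

Let $u$ be a segment with $|u|\ge12m$. If the next segment is a brick with length in $I_2(\ell)$, the \emph{right wing} of $u$ consists of its last $\ell$ letters. Otherwise the right wing is empty. The \emph{left wing} is defined symmetrically, using $J_2(\ell)$. Removing both wings leaves the \emph{core} of $u$.

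\begin{lem}\label{lem-core}
\begin{enumerate}[\upshape(a)]
\item Every core is admissible.
\item Let $A\kappa B$ and $A'\kappa'B'$ be strands in which $\kappa$ and $\kappa'$ are cores. Let $\kappa''$ be an admissible word of length at least $12m$ that starts where $\kappa$ starts and ends where $\kappa'$ ends. Then $A\kappa''B'$ is a strand in which $\kappa''$ is a core. The labels to its left and right are inherited from the first and second strands, respectively.
\end{enumerate}
\end{lem}

\begin{proof}
(a) A nonempty right wing is the part $\beta_1$ of a right triple. Conversely, any such part in $u$ is its right wing. The mirror statements hold for left wings, so the core is a product of parts. A head starts a segment unless it is the $\beta_1$ of a right triple or the $\beta$ of a left triple. The first of these is a wing, and the second directly follows a wing. Thus a head in the core must be its first part. Similarly, a tail in the core must be its last part. Hence the core is admissible.

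(b) We factor $\kappa''$ by Lemma~\ref{lem-factor}, choosing the intervals $I$ and $J$ to fit the parsings on the two sides. We describe the left side; the right side is symmetric and independent of it. If $\kappa$ starts at $v$, then $A$ is empty and nothing is needed. If $\kappa$ starts with a head, that head ends its block, and we replace it by a new head with length in the same interval.

Otherwise $\kappa$ starts with an exact block, and we attach the new head as follows.
\begin{itemize}
\item If the left wing is nonempty, then $A$ ends with a left triple whose $\beta$ is empty. Use $I=I_3$, and let the new head be this $\beta$.
\item If $A$ ends with a right hook $\beta_1$ or $\beta_1|\beta_2$, then there is no left wing and $\kappa$ starts at a break. Use $I=I_2(|\beta_1|)$ or $I=I_3$, respectively. This extends the hook to a longer hook or to a triple.
\item In the remaining case, $\kappa$ starts at a break or at the start of the strand. Use $I=I_1$, and let the head be a new right hook.
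\end{itemize}
At least one exact block separates the two sides, so the parsing rules hold. The new segment is not a brick and has the prescribed end vertices. Hence the labels and wings are as claimed.
\end{proof}

\subsection{Storing strands in $X$}\label{subsec-encoding}

Among the plain words of $X$ that start at $v$ and end elsewhere, fix a shortest one for each follower set that occurs. Among those that end at $v$ and start elsewhere, fix a shortest one for each predecessor set. We call these finitely many words \emph{connectors}. They do not depend on $m$, and we take $m$ larger than their lengths.

Let $u$ be a segment with $|u|\ge12m$ whose core $\kappa$ runs from $q$ to $q'$. Let $\kappa_1$ and $\kappa_2$ be the first and last $m$ letters of $\kappa$. If $q\ne v$, replace $\kappa_1$ by the connector $c$ with the same follower set as $\inn_q\kappa_1$. If $q'\ne v$, replace $\kappa_2$ by the connector $c'$ with the same predecessor set as $\kappa_2\out_{q'}$. By Lemma~\ref{lem-core}(a), this turns $\kappa$ into a loop $\omega(u)$. The length of $c$ is divisible by $P$, because $c$ and $\inn_q\kappa_1$ have a common continuation to $v$. The same holds for $c'$.

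Call a loop \emph{big} if its length is at least $100m$. Call $u$ \emph{long} if $\omega(u)$ is defined and big, and \emph{short} otherwise. A short segment has length less than $106m$.

Each segment $u$ of a strand other than a loop, with labels $\lambda$ and $\lambda'$, gives the following \emph{items}:
\begin{itemize}
\item $(\lambda,u,\lambda')$, if $u$ is short;
\item $(\lambda,\,(\text{left wing})\kappa_1,\,c)$, if $u$ is long and $q\ne v$;
\item $(c',\,\kappa_2(\text{right wing}),\,\lambda')$, if $u$ is long and $q'\ne v$.
\end{itemize}
Thus connectors also serve as labels of items. We give each loose label two versions, $\dagger$ and $\ddagger$, and include the items for both.

Choose $h_1<h_2<h(X)$ with $h_1$ greater than the entropy of the proper subshift of points that never visit $v$. The number of plain words of $X$ of length $n$ is $O(e^{h_1n})$. The word $p$ of an item $(\lambda,p,\lambda')$ has length $n\in[m,106m]$ and is a product of at most $107$ such words. So there are $O(n^{107}e^{h_1n})$ items of length $n$, with a constant independent of $m$.

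On the other hand, there is a finite set $\mathcal D$ of \emph{data loops} having at least $e^{h_2n}$ concatenations of length $n$ for all large multiples $n$ of $P$. Indeed, the words from $v$ to $v$ have growth rate $h(X)$, so for some $n_0$ more than $e^{h_2n_0}$ of them have length $n_0$. Take the loops in these words, and add finitely many loops whose lengths have greatest common divisor $P$.

Outside $\mathcal D$, choose distinct loops
\[
\lf,\quad \lf^*,\quad \lee,\quad \lee^*,\quad \lk,\quad \lh_{\lambda\lambda'},\quad \lj_\lambda,
\]
with one $\lh_{\lambda\lambda'}$ for each pair of item labels and one $\lj_\lambda$ for each signature. The number of loops needed is bounded independently of $m$, so we reserve them before choosing $m$. We call the loops $\lh_{\lambda\lambda'}$ and $\lj_\lambda$ \emph{flags}, and we call $\lk\lj_\lambda\lk$ the \emph{link} for $\lambda$.

To each item $(\lambda,p,\lambda')$ we assign a \emph{code word}
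\[
(\text{first loop})\ \lh_{\lambda\lambda'}\ z\ (\text{last loop}),
\]
where $z$ is a nonempty concatenation of data loops. The labels determine the first and last loops. They also impose \emph{requirements} on the loops just outside the code word:
\[
\begin{array}{c|c|c|c|c}
\text{label}&\multicolumn{2}{c|}{\text{on the left}}&\multicolumn{2}{c}{\text{on the right}}\\
&\text{first loop}&\text{preceding loop}&\text{last loop}&\text{following loop}\\ \hline
v\text{ or a signature}&\lf&\text{any}&\lee&\text{any}\\
\text{a connector }c&\lf&\text{big, ends with }c&\lee&\text{big, begins with }c\\
\dagger&\lf^*&\ne\lee^*&\lee&\ne\lf^*\\
\ddagger&\lf&=\lee^*&\lee^*&=\lf^*
\end{array}
\]
Inspection of the last two rows gives the following property.
\begin{itemize}
\item[$(*)$] For any neighboring loop, exactly one version of a loose label has its requirement met. If two code words are adjacent and their facing labels are both loose, the two requirements are not both met.
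\end{itemize}

The code word must have length $|p|$, less the length of any connector among its labels, and less the length of the link for $\lambda$ if the left label $\lambda$ is a signature. Thus $|z|$ is a prescribed multiple of $P$, equal to $|p|-O(1)$. Since $h_1<h_2$, distinct items can be given distinct code words when $m$ is large. Fix such an $m$, larger than ten times the length of every data loop and reserved loop, and fix the code words.

A \emph{run} is a nonempty sequence of consecutive segments, with their labels, in a strand that is not a loop. A parsed strand containing the run is a \emph{host} for it. An end of the run is \emph{dangling} if its label is a signature. The letters of a run and its two end labels determine all its other labels.

We \emph{encode} a run as follows. Replace each short segment by its code word. Replace each long segment $u$ by $\omega(u)$, with the code words of its items on the appropriate sides. Insert the link for the signature between consecutive segments. At a loose end, the version is chosen by $(*)$ to suit the neighboring loop. The result is a concatenation of loops. Its length is that of the run, except that it is shorter by one link if the left end dangles. We identify positions in a run and in its encoding by aligning their right ends.

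\subsection{The conjugacy}

Let $X^\circ$ be the set of bi-infinite concatenations of loops that contain finitely many flags. It is dense and shift-invariant in $X$. Fix $x\in X^\circ$, viewed as a sequence of loops.

An occurrence of $\lh_{\lambda\lambda'}$ is \emph{left-complete} if it is preceded by the first loop for $\lambda$, and the loop before that meets the requirement of $\lambda$. It is \emph{right-complete} if it is followed by the rest of a code word with these labels, and the next loop meets the requirement of $\lambda'$. A flag is \emph{complete} if it is complete on both sides, and \emph{one-sided} if it is complete on exactly one. A \emph{body} is an occurrence of a code word whose flag is complete. Distinct bodies do not overlap.

An occurrence of $\lj_\lambda$ is left-complete if it is preceded by a body with right label $\lambda$ and then $\lk$. It is right-complete if it is followed by $\lk$ and then a body with left label $\lambda$.

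A body with a connector label \emph{claims} the adjacent big loop on that side. Two bodies are \emph{joined} if they claim the same loop, or if they are separated by just a link with a complete flag. A \emph{chain} is a maximal sequence of joined bodies, together with the links between them and the loops they claim. Distinct chains do not overlap.

\begin{lem}\label{lem-chain}
Every chain is the encoding of a unique run, which we call its \emph{text}.
\end{lem}

\begin{proof}
A body without connector labels encodes a short segment of some strand. Consider next a claimed big loop. Replace each connector at a claimed end by the corresponding word $\kappa_1$ or $\kappa_2$ of the claiming item. Equality of follower and predecessor sets shows that the result is admissible, and it has length at least $100m$.

Apply Lemma~\ref{lem-core}(b) to strands that gave the claiming items. At an unclaimed end, use the big loop itself as the strand. We obtain a segment with the prescribed wings and labels whose loop $\omega$ is the given big loop. This segment is long and gives the claiming items.

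The labels of consecutive segments agree, so Lemma~\ref{lem-glue} places all the segments in one strand. Uniqueness holds because code words determine items.
\end{proof}

A \emph{deep cut} of a run, relative to a host, is a cut that lies in the run, ends included, at distance at least $20m$ from each dangling end. A chain is \emph{live} if its text has a deep cut in some host, and \emph{dead} otherwise. By Lemma~\ref{lem-cuts}, a chain is live if it has no dangling end or if its text has length at least $100m$. In particular, dead chains are shorter than $100m$ and contain only loops shorter than $m$.

The \emph{pieces} of $x$ are its live chains and the individual loops outside them. The latter are called \emph{free loops}, and each is its own text.

Define $\varphi(x)$ by replacing every live chain by its text, with new letters called \emph{tags} at dangling ends. At a dangling right end, replace the last letter by a right tag that records this letter and the signature. At a dangling left end with signature $\lambda$, replace the first $|\lk\lj_\lambda\lk|+1$ letters by a single left tag that records them and $\lambda$. Every piece keeps its length and position. Let $Y$ be the closure of $\varphi(X^\circ)$.

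\begin{lem}\label{lem-conj}
The map $\varphi$ extends to a conjugacy from $X$ onto $Y$.
\end{lem}

\begin{proof}
Completeness of flags is determined in a bounded window. So is liveness, since all sufficiently long chains are live. Each item is decoded in place, and the letters of a big loop outside its connectors are unchanged. Thus $\varphi$ is given by a sliding block rule.

We show that its inverse is too. By $(*)$, two pieces never meet at two loose ends. Hence the boundaries between pieces are visible in $\varphi(x)$: they are the positions where a letter starts or ends at $v$, and the outer sides of tags. A piece is a free loop exactly when it runs from $v$ to $v$ and has no breaks or tags.

Within a piece, each label and wing is determined by nearby letters and tags. A segment is either shorter than $106m$, or it is long or a free loop. In the last two cases its letters are unchanged except within $3m$ of an end that is not at $v$. Finally, the version of a loose label depends only on whether the neighboring piece is the free loop $\lee^*$ or $\lf^*$. So each letter of $x$ is determined by a bounded window of $\varphi(x)$. The two block rules are mutually inverse on dense sets, and hence on $X$ and $Y$.
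\end{proof}

\subsection{Finding the generating list}

A \emph{decoration} of $x\in X^\circ$ chooses a parsing of each free loop and, for each live chain, a host in which its text has a deep cut. All cuts of a free loop count as deep. A \emph{gap} is a position between two loops of $x$ that is neither interior to a chain nor a loose end of a live chain.

A \emph{right word} of $\lh_{\lambda\lambda'}$ is the portion after the flag of a code word with these labels. A right word of $\lj_\lambda$ is $\lk$ followed by a code word with left label $\lambda$. \emph{Left words} are defined symmetrically. All these words are shorter than $107m$.

A one-sided left-complete flag \emph{threatens} a position between loops to its right if the intervening loops form a prefix of one of its right words. The prefix may be empty or the whole word. Symmetrically, a one-sided right-complete flag threatens a position to its left if the intervening loops form a suffix of one of its left words.

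\begin{dfn}
A position of a decorated point is \emph{usable} if it is a gap that no flag threatens, or a deep cut with no one-sided flag within distance $400m$.
\end{dfn}

\begin{lem}\label{lem-many}
There is an $M$ such that, in every decorated point, every interval of length $M$ contains a usable position.
\end{lem}

\begin{proof}
We first find a usable gap within $110m$ of any one-sided flag $\mu$.

Suppose that $\mu$ is left-complete, and let $t$ be the position just before it. The flag lies in no chain and is preceded by $\lf$, $\lf^*$, or $\lk$, so $t$ is a gap. A threat from the right would put $\mu$ inside a left word of some $\lj_\lambda$. This would make $\mu$ right-complete, which it is not. If $\mu$ is a $\lj$-flag, it is preceded by $\lee\lk$, so there is no threat from the left either. If $\mu$ is an $\lh$-flag, a threat from the left can only come from a one-sided left-complete $\lj$-flag followed by $\lk\lf\mu$. In that case we use the position before that flag.

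Suppose instead that $\mu$ is right-complete, and let $t$ be the position just after it. The next loop is a data loop or $\lk$, so $t$ is a gap. A threat from the left would put $\mu$ inside a right word of some $\lj_\lambda$, making $\mu$ left-complete. If $\mu$ is a $\lj$-flag, it is followed by $\lk\lf$, so there is no threat from the right. If $\mu$ is an $\lh$-flag, a threat from the right can only come from a one-sided right-complete $\lj$-flag. In that case we use the position after that flag.

It remains to show that every position is within $200m$ of a gap or a deep cut, since such a position is usable unless a one-sided flag is nearby. Every position in a live chain or a big free loop is within $100m$ of a deep cut. This follows from Lemma~\ref{lem-cuts}(a) if the text has length at least $100m$, and from the choice of decoration otherwise. Any other position lies in a dead chain, or in a loop that is not big and belongs to no chain. The right end of that chain or loop is within $100m$, and it is a gap or an end of a live chain.
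\end{proof}

\begin{lem}\label{lem-splice}
There is an $M_0$ with the following property. If $0$ is usable in decorated points $x$ and $x'$, then there is a decorated point $x''$ with
\[
\varphi(x'')=\varphi(x)_{(-\infty,0)}\,\varphi(x')_{[0,\infty)},
\]
in which every position $t\ge M_0$ that is usable in $x'$ is still usable.
\end{lem}

\begin{proof}
If $0$ is a deep cut of a piece of $x$ that extends to the left of $0$, let $s<0$ be the left end of the piece, and let $A$ be the portion of its text before $0$. Otherwise let $s=0$ and let $A$ be empty. Define $s'\ge0$ and $B$ symmetrically from $x'$.

The position $s$ is not interior to a chain of $x$; note that a free loop with a cut is too long to lie in a dead chain. If $s=0$, then no flag threatens $s$, and no live chain has a loose right end at $s$. For a gap these facts hold by definition. For a deep cut, which is then a loose left end, they follow from usability and $(*)$.

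If $AB$ is empty, let $E$ be empty. Otherwise apply Lemma~\ref{lem-cuts}(c) to the chosen parsed strands. It makes $AB$ a loop or a run, with a cut at $0$. Dangling ends are at distance at least $20m$ from $0$, so they keep their signatures, and the cut is deep. Let $E$ be $AB$ if this is a loop, and its encoding otherwise. Put
\[
x''=x_{(-\infty,s)}\ E\ x'_{[s',\infty)},
\]
choosing the versions of loose labels in $E$ so that their requirements are met. Then $|E|=s'-s$, and all flags in $E$ are complete.

Consider a flag $\mu$ to the left of $s$. It is left-complete in $x''$ exactly when it is so in $x$.

\medskip
\noindent\emph{Claim 1: if $\mu$ is complete in $x''$, it is complete in $x$.}

Otherwise $\mu$ is one-sided in $x$ and threatens $s$. This is impossible if $s=0$, and it contradicts usability if $-200m<s<0$. Suppose that $s\le-200m$. The first segment of the piece is then either unchanged together with its labels, or has length at least $106m$ both before and after splicing. In either case, $x$ and $x''$ continue after $s$ with the same body, or with big loops having the same first $m$ letters. Hence $\mu$ is right-complete in both or in neither.

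\medskip
\noindent\emph{Claim 2: if $\mu$ is complete in $x$ but not in $x''$, then $s=0$, and $\mu$ belongs to the last body of a dead chain ending at $0$ or to the link before that body.}

The chain of $\mu$ ends at or before $s$, so it is still present as a word in $x''$. Completeness can be lost only if this chain has a loose right end at $s$ whose requirement is no longer met. This requirement depends only on whether the next loop is $\lf^*$. If $s<0$, that does not change: the next loop is $\lf^*$ exactly when $A$ has a loose left end and the preceding loop is not $\lee^*$. So $s=0$, and the chain is dead.

\medskip
A dead chain that loses its last body either disappears or remains dead. Indeed, a deep cut of the shorter text would be at distance at least $20m$ from its new dangling end. By Lemma~\ref{lem-glue}, we could restore the last segment and keep this cut, so the original chain would be live.

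The same statements hold to the right of $s'$. Since $s$ and $s'$ were not interior to chains, Claim 1 shows that no chain of $x''$ crosses either position. The live chains of $x''$ are therefore the old ones outside $[s,s')$, together with $E$ if it encodes a run. The latter is live because of its deep cut at $0$, and its tags are the old ones. This proves the formula for $\varphi(x'')$.

Decorate $x''$ with the old choices and the spliced parsing. Every deep cut of $x'$ to the right of $0$ remains a deep cut. By Lemma~\ref{lem-conj}, $x''$ and $x'$ agree beyond a bounded distance to the right of $0$. Gaps, one-sided flags, and threats are determined in bounded windows, so a suitable $M_0$ exists.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-recode}]
We may assume that $M_0\ge1$. Let $L$ consist of all words $\varphi(x)_{[t,t')}$ such that $t$ and $t'$ are usable in the same decorated point $x$ and $M_0\le t'-t\le M_0+M$. This list is finite. By Lemma~\ref{lem-many}, $\varphi(X^\circ)\subseteq X(L)$, so $Y\subseteq X(L)$.

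Conversely, Lemma~\ref{lem-splice} shows by induction that any concatenation $w_1\cdots w_n$ of words of $L$ occurs in the image of a decorated point, ending at a usable position. Hence $X(L)\subseteq Y$. By Lemma~\ref{lem-conj}, $X$ is conjugate to $Y=X(L)$.
\end{proof}

\section{Deciding and applying the criterion}\label{sec-consequences}

\subsection{Decidability}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Necessity is Theorem~\ref{thm-nec}. Sufficiency follows from Lemmas~\ref{lem-selector} and~\ref{lem-standard} and Theorem~\ref{thm-recode}.

For decidability, let $U$ be the following version of the universal automaton. Its vertices are the intersections of nonempty families of follower sets of $X$, including that of the empty word. There is an edge $F\to F'$ labeled $a$ whenever $aF'\subseteq F$. This graph is finite and computable, and each of its paths is labeled by a word of $X$.

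Let $G$ be any irreducible presentation. Send a vertex $g$ to the intersection $F_g$ of all follower sets that contain every word readable from $g$. Suppose that $g\to g'$ is labeled $a$. If all words readable from $g$ can follow $u$, then all words readable from $g'$ can follow $ua$. Hence $aF_{g'}\subseteq F_g$. We thus have a label-preserving homomorphism from $G$ into an irreducible component of $U$, and this component presents $X$. The homomorphism preserves phases up to a constant, and it carries good $N$-selectors to good $N$-selectors.

It follows that $X$ is conjugate to a renewal system if and only if some irreducible component of $U$ presenting $X$, with vertex set $V$ and some choice of phase $0$, has a good $N$-selector for $N=P|V|^2$. The forward implication uses Theorem~\ref{thm-nec} and Lemma~\ref{lem-selector}. The converse uses Lemma~\ref{lem-standard} and Theorem~\ref{thm-recode}.

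There are finitely many candidates, and we can list them because equality of sofic shifts is decidable. To test a selector $c$ on a graph $G$, regard $G^{(N)}$ as an automaton with all states initial and final. Distinguish the transition $(u,e)$ if the window $u$ is not periodic or if $e$ starts at $c(u)$. By compactness, $c$ is good exactly when this desert automaton is limited, which is decidable.
\end{proof}

\subsection{Shifts of finite and almost finite type}

\begin{cor}
Every irreducible shift of finite type is conjugate to a renewal system.
\end{cor}

\begin{proof}
Recode the shift as an edge shift, and label each edge by itself. Each $Z_O$ is then empty or a single orbit.
\end{proof}

An irreducible sofic shift is of \emph{almost finite type} if the labeling map of its Fischer cover is left-closing \cite{Mar}. Boyle, Kitchens, and Marcus \cite{BKM} proved that every factor map from an irreducible shift of finite type onto such a shift factors through a factor map onto the edge shift of the Fischer cover.

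\begin{cor}\label{cor-aft}
A shift of almost finite type is conjugate to a renewal system if and only if its Fischer cover is thin. For a mixing shift, this says that at most $p$ periodic orbits of the cover lie above each orbit of least period $p$.
\end{cor}

\begin{proof}
Suppose that $G$ is a thin irreducible presentation, and let $\rho$ be the factor map from its edge shift onto that of the Fischer cover. The difference between the phases of a path and of its image is continuous and shift-invariant. It is therefore constant, and we may take it to be zero.

Then $\rho$ maps $Z_O$ onto the corresponding set for the Fischer cover, which is finite because that cover is right-resolving. Each $\sigma^P$-orbit in this finite set has a periodic preimage, and each component of $Z_O$ maps into a single orbit. So the Fischer cover is thin. Now apply Theorem~\ref{thm-main}.
\end{proof}

\begin{ex}
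Take two vertices, each with a self-loop labeled $a$, and join them by edges labeled $b$ and $c$ in opposite directions. This is the Fischer cover of a mixing shift of almost finite type. Two orbits lie above the fixed point $a^\infty$, so the shift is not conjugate to a renewal system.

Corollary~\ref{cor-aft} does not extend to all irreducible sofic shifts. Consider the mixing renewal system generated by
\[
L=\{a^5\}\cup\{a^iba^j: i,j\in\{0,1\}\}\cup\{a^ica^j: i,j\in\{0,2\}\}.
\]
The letters $b$ and $c$ are synchronizing. The word $ba^nb$ is allowed for three residues of $n$ modulo $5$, while $ca^nb$ is allowed for four. Hence the paths labeled $ba^n$ and $ca^n$ in the Fischer cover enter different cycles above $a^\infty$, and the cover is not thin. By symmetry, neither is the left Fischer cover.
\end{ex}

\subsection{Flow equivalence}

Replacing each letter of a shift by its own word of distinct new letters preserves the flow equivalence class \cite{PS}.

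\begin{cor}
Every irreducible sofic shift is flow equivalent to a renewal system.
\end{cor}

\begin{proof}
A single periodic orbit is a renewal system. Otherwise, after a higher block recoding, some letter $b$ occurs in one periodic orbit and not in another. Fix an irreducible presentation with vertex set $V$. It has a cycle of some length $r$ avoiding $b$, and a cycle of some length $r'$ on which $b$ occurs $k\ge1$ times.

Replace $b$ by a word of $n+1$ new letters and every other letter by a word of $n$ new letters. Subdivide the edges accordingly. The period $P'$ of the new shift divides $nr$ and $nr'+k$, so it divides $rk$. Every periodic orbit of $\sigma^{P'}$ therefore has at least $n/(rk)$ points.

For a periodic $\sigma$-orbit $\Omega$, fix $y\in\Omega$ in which a replacement word begins at time $0$. Each irreducible component of the graph $G_\Omega$ of Lemma~\ref{lem-selector} contains a vertex $(g,y)$ with $g\in V$. Thus each $Z_O$ has at most $|V|$ components. For $n\ge rk|V|$ the subdivided presentation is thin, and Theorem~\ref{thm-main} applies.
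\end{proof}

\begin{thebibliography}{BKM85}

\bibitem[AL14]{AL} W.~C. Abram and J.~C. Lagarias. Path sets in one-sided symbolic dynamics. \emph{Adv. in Appl. Math.} 56 (2014), 109--134.

\bibitem[Bal04]{Bal} S.~Bala. Regular language matching and other decidable cases of the satisfiability problem for constraints between regular open terms. In \emph{STACS 2004}, Lecture Notes in Comput. Sci. 2996, 596--607.

\bibitem[BKM85]{BKM} M.~Boyle, B.~Kitchens, and B.~Marcus. A note on minimal covers for sofic systems. \emph{Proc. Amer. Math. Soc.} 95 (1985), 403--411.

\bibitem[GLS91]{GLS} J.~Goldberger, D.~Lind, and M.~Smorodinsky. The entropies of renewal systems. \emph{Israel J. Math.} 75 (1991), 49--64.

\bibitem[HS09]{HS} S.~Hong and S.~Shin. The entropies and periods of renewal systems. \emph{Israel J. Math.} 172 (2009), 9--27.

\bibitem[Joh12]{Joh1} R.~Johansen. On flow equivalence of sofic shifts. arXiv:1210.3048.

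\bibitem[Joh13]{Joh2} R.~Johansen. Is every irreducible shift of finite type flow equivalent to a renewal system? arXiv:1304.0888.

\bibitem[Kir05]{Kir} D.~Kirsten. Distance desert automata and the star height problem. \emph{Theor. Inform. Appl.} 39 (2005), 455--509.

\bibitem[Kri82]{Kri} W.~Krieger. On the subsystems of topological Markov chains. \emph{Ergodic Theory Dynam. Systems} 2 (1982), 195--202.

\bibitem[LM95]{LM} D.~Lind and B.~Marcus. \emph{An Introduction to Symbolic Dynamics and Coding}. Cambridge University Press, 1995.

\bibitem[LS08]{LS} S.~Lombardy and J.~Sakarovitch. The universal automaton. In \emph{Logic and Automata: History and Perspectives}, Amsterdam University Press, 2008, 457--504.

\bibitem[Mar85]{Mar} B.~Marcus. Sofic systems and encoding data. \emph{IEEE Trans. Inform. Theory} 31 (1985), 366--377.

\bibitem[PS75]{PS} W.~Parry and D.~Sullivan. A topological invariant of flows on 1-dimensional spaces. \emph{Topology} 14 (1975), 297--299.

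\bibitem[Por24]{Por} C.~P. Porter. Length functions and the dimension of points in self-similar fractal trees. arXiv preprint, March 2024.

\bibitem[Res89]{Res} A.~Restivo. Finitely generated sofic systems. \emph{Theoret. Comput. Sci.} 65 (1989), 265--270.

\bibitem[Wil90]{Wil} S.~Williams. Notes on renewal systems. \emph{Proc. Amer. Math. Soc.} 110 (1990), 851--853.

\end{thebibliography}

\end{document}
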